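# The Optimal Decay Rate of Event-Triggered Ramp Metering in a Nonlinear First-Order Model of Mixed-Autonomy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ramp meter must hold each rate for a minimal time. We determine how fast such an input can damp congestion in a nonlinear first-order traffic model. The model has a continuum of human-driven vehicle (HV) classes, one autonomous vehicle (AV) class, and the congested branch of a triangular fundamental diagram. We find an explicit number $\alpha_c$ such that local exponential stabilization with a dwell time is possible at every positive rate below $\alpha_c$ and at no rate above it. This number is infinite when the jam occupancy of the AV lies in the human range. It is finite, and can be negative, when the AV stops earlier than every HV and keeps at least the same spacing. Each positive rate below $\alpha_c$ is achieved by an event-triggered controller that measures only the outlet. The controller also handles large, discontinuous initial data, under a condition that keeps all classes moving. For such data the dwell time holds after a fixed transient with finitely many events. The proof rests on a Lax–Hopf formula for the multi-class system, which selects a weak solution with shocks.

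## I. Introduction

Ramp meters change their command only at isolated instants. Event-triggered control (ETC) chooses these instants from measurements, and is implementable when they are separated by a dwell time.

ETC was developed for linear hyperbolic systems in [3] and applied to linearized freeway traffic in [4]. Zhang and Yu [1] proposed an ETC for the linearized two-class Aw–Rascle–Zhang (ARZ) model of [2]; see also [5]. Their simulations show more events when the AV spacing grows. Their actuation deviation contains the wave reflected at the outlet, but the estimate of its derivative [1, Lemma 3] leaves this term out. Reflection turns out to decide what a held input can achieve.

For a linear transport equation with nonlocal terms, fast sampling gives any decay rate [6]. For other linear infinite-dimensional systems, sampling can destroy stability [7], even for every triggering rule with a uniform dwell time [8]. Nonlinear ETC is available for $2\times2$ semilinear systems [9], which do not form shocks. The stabilization results for entropy solutions in [10], [11] use continuously updated feedback. So do the backstepping designs for linear continuum ensembles [12], [13].

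This paper makes three contributions, for the first-order model of Section II.

1. A Lax–Hopf formula gives a weak solution for large data, provided that no class can be brought to a standstill (Assumption 3).
2. For these data, an outlet ETC achieves any decay rate without Zeno behavior. Below an explicit rate $\alpha_c$, it also has a dwell time: from the start for small data, and after a fixed transient for large data (Theorems 9 and 10).
3. No choice of inputs with a common dwell time gives local exponential stability at a rate above $\alpha_c$, whatever the sensors and whichever weak solution is selected (Theorem 11).

Several tools are borrowed. With finitely many classes our model is the electrophoresis system, whose Riemann invariants are classical [14], [15]. Their continuum version uses the exponential representation of [16]. Variational formulas for vehicle counts go back to [17], [18]. Nonlinear Riemann–Hilbert problems are treated in [19], and another kinetic equation is solved by integral equations in [20]. Lemma 8(c) is a form of velocity averaging [21]. Theorem 11 uses high frequencies, as do [7], [8].

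Section II presents the model. Section III constructs its solutions and a continuous-time controller. Section IV treats the ETC, Section V evaluates an example, and Section VI concludes.

## II. Mixed-Autonomy Traffic PDE Model

A class is labelled by the area occupancy $k$ at which it stops. The HV classes fill $K=[k_-,k_+]$, where $0<k_-<k_+$, and all AVs have $k=k_{\rm a}>0$. The entering traffic has the mix
$$\mu=(1-\chi)\mu_{\rm h}(k)\,dk+\chi\,\delta_{k_{\rm a}},\qquad 0<\chi<1,$$
where $\mu_{\rm h}$ is a positive Lipschitz probability density on $K$. Let $\Sigma=K\cup\{k_{\rm a}\}$, with extreme points $k_{\min}$ and $k_{\max}$.

As in [1], the impact areas $a_{\rm h},a_{\rm a}$ are proportional to $l+s_{\rm h}$ and $l+s_{\rm a}$, where $l$ is the vehicle length and $s_{\rm h},s_{\rm a}$ are the spacings. Weighting the two parts of $\mu$ by these areas gives $\nu=\nu_{\rm h}(k)dk+\nu_{\rm a}\delta_{k_{\rm a}}$.

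The vehicle density is $u(x,t,k)\,d\mu(k)$. On $0<x<L$ it obeys
$$u_t+(vu)_x=0,\qquad v=\frac k\phi-1,\qquad \phi=\int u\,d\nu. \tag{1}$$
The unit of speed is that of the upstream wave. The inlet fixes the mix of the flow, and the ramp meter fixes the total outflow:
$$(vu)(0,t,k)\ \text{ is independent of }k,\qquad \int (vu)(L,t)\,d\mu=q(t)=q^*+U(t). \tag{2}$$
This is a multi-class kinematic wave model [22] with class-dependent jam occupancy [23]. It differs from the model of [1] in its speed law, its inlet condition and the absence of relaxation.

A *weak solution* is given by a vehicle count $N$, locally Lipschitz in $(x,t)$ with values in $L^p(\mu)$ for some $p>1$. We require $u=-N_x>0$ and $N_t=vu$ a.e., together with
$$N(x,0)=-\int_0^xu_0,\qquad N(0,t,k)=n(t),\qquad \frac d{dt}\int N(L,t)\,d\mu=q(t).$$

Write
$$\mathcal Cy(z)=\int\frac{y\,d\nu}{k-z},\qquad S=\mathcal C1,\qquad \kappa=\mathcal Cu(0).$$
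Since $\mathcal C(vu)(0)=1-\kappa$, the jam fraction $\kappa$ travels upstream: $\kappa(x,t)=\varkappa(x+t)$ for some function $\varkappa$. At the inlet, the headway is $1/\dot n=\vartheta(\varkappa(t))$, where $\vartheta(\kappa)=S(0)/(1-\kappa)$.

Each $\phi^*\in(0,k_{\min})$ gives an equilibrium
$$u^*=\frac{q^*\phi^*}{k-\phi^*},\qquad \theta^*=\frac1{q^*}=S(\phi^*),\qquad \mathcal Cu^*=q^*\phi^*\,\frac{S-\theta^*}{z-\phi^*}. \tag{3}$$
Put $\kappa^*=\mathcal Cu^*(0)$ and $\rho^*=\int u^*d\mu$.

We call the AV class *embedded* if $k_{\rm a}\in K$, and *separated* otherwise. In the separated case, $S$ increases from $-\infty$ to $+\infty$ on the *gap* between $k_{\rm a}$ and $K$. It equals $\theta^*$ at one point $\omega^*$ of the gap.

The Jacobian of the flux at $u^*$ is
$$\mathcal Ay=v^*y-\frac{ku^*}{\phi^{*2}}\int y\,d\nu .$$
For $z\notin\Sigma$, the number $z/\phi^*-1$ is an eigenvalue exactly when $z\,\mathcal Cu^*(z)=0$, and the eigenvector is $ku^*/(k-z)$. The root $z=0$ gives $\mathcal Au^*=-u^*$. In the separated case there is also a *friction wave*, with speed $\lambda^*=\omega^*/\phi^*-1>0$ and eigenvector $r=ku^*/(k-\omega^*)$. Define
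$$\tau=L+\frac L{\lambda^*},\qquad \varrho=\frac{\kappa^*\theta^{*2}\lambda^*}{\rho^*\omega^*S(0)S'(\omega^*)}\int r\,d\mu,\qquad \alpha_c=\frac1\tau\ln\frac1{|\varrho|}. \tag{4}$$
In the embedded case set $\varrho=0$. Whenever $\varrho=0$, set $\alpha_c=+\infty$.

Since $\int r\,d\nu=\phi^*$, we have $\int r\,d\mu=\phi^*/a_{\rm h}+\chi(1-a_{\rm a}/a_{\rm h})r(k_{\rm a})$. Hence $\varrho>0$ if $k_{\rm a}<k_-$ and $s_{\rm a}\ge s_{\rm h}$.

Initial data are maps $u_0:[0,L]\to{\rm Lip}(\Sigma)$ that are bounded below by a positive constant and *regulated*, meaning that all one-sided limits exist. In the embedded case this ties the initial AV density to that of the HV class $k_{\rm a}$. Let $\|u_0\|_X=\sup_x\|u_0(x)\|_{\rm Lip}$.

**Definition 1.** A rate $\alpha\ge0$ is *attainable* if there are $h,C>0$ with the following property. Every $u_0$ close enough to $u^*$ in $X$ admits a piecewise constant input, with jumps at least $h$ apart, and a weak solution such that
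$$\|u(x,t)-u^*\|_{L^1(\mu)}\le Ce^{-\alpha t}\|u_0-u^*\|_X\quad\text{a.e.} \tag{5}$$

## III. Variational Solution and Control Design

In the embedded case, every factor or statement involving the gap or the variable $\omega$ is to be omitted.

### A. Riemann invariants

Let $H^p$ be the Hardy space of the upper half-plane. We identify its elements with their boundary values. A function is *locally $H^p$* if its $L^p$ norms on bounded horizontal segments remain bounded near the real axis. For real $f$, put $\mathcal C_0f=\pi^{-1}\int f\,dk/(k-z)$. We use three classical facts [24].

- **(H1)** For $1<p<\infty$, $\mathcal C_0:L^p\to H^p$ is bounded. Its boundary values are $\mathcal Hf+if$, where $\mathcal H$ has symbol $i\,{\rm sgn}$. Every $F\in H^p$ equals $\mathcal C_0\,{\rm Im}F$.
- **(H2)** If $|f|\le\gamma<\pi/2$ and $f$ is supported in a fixed bounded interval, then $\|e^{\pm\mathcal C_0f}-1\|_{H^p}\le C$ for $1<p<\pi/(2\gamma)$.
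- **(H3)** A locally $H^1$ function that is real on an interval continues analytically across it.

For a.e. $k\in K$,
$$\mathcal Cy=\mathcal Ly+yS,\qquad \mathcal Ly(k)={\rm p.v.}\!\int\frac{y(k')-y(k)}{k'-k}\,d\nu(k'). \tag{6}$$
We have ${\rm Im}\,S=\pi\nu_{\rm h}$ on $K$, and ${\rm Im}\,S\ge c>0$ just above $K$. Also $|{\rm Re}\,S|\to\infty$ as $z\to k_\pm$ with ${\rm Re}\,z\notin K$. Thus, for each real $\theta$, the function $1/(S-\theta)$ is bounded near $K$ and is $O(|z-k_{\rm a}|)$ near $k_{\rm a}$. Set
$$E=-\frac1{S-\theta^*},\qquad \Pi(z)=(z-\phi^*)(z-\omega^*).$$
The poles of $E$ are the zeros of $\Pi$.

Fix an interval $I=[\theta_-,\theta_+]$ with $\theta^*$ in its interior. Let $J=[\omega_-,\omega_+]$ be its preimage under $S$ in the gap. For measurable $\theta:K\to I$, define
$$\eta=\big(\arg(S-\theta)-\arg(S-\theta^*)\big)1_K,\qquad \psi=\mathcal C_0\eta,\qquad \Phi_\theta=\frac{(S-\theta^*)e^{\psi}}{\Pi}.$$
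Since $|\eta|\le C|E|\,|\theta-\theta^*|$, the integral $\psi(k_{\rm a})$ converges. Note that $\Phi_\theta>0$ on the gap. The letter $Q$ denotes a real polynomial of degree at most $\deg\Pi$.

**Lemma 2.** There is $p>1$ such that the following hold uniformly in $\theta$.

(a) $Q\Phi_\theta=\mathcal Cy-t$ for a real constant $t$ and a function $y$ with $\|y\|_{L^p(\nu)}\le C\|Q\|$. Explicitly,
$$y=\frac Q\Pi\,|e^\psi|\,\frac{|S-\theta^*|}{|S-\theta|}\ \text{ a.e. on }K,\qquad y(k_{\rm a})=\frac Q\Pi(k_{\rm a})\,e^{\psi(k_{\rm a})}. \tag{7}$$

(b) If $y$ lies in $\mathbb L=\bigcap_{p'<\infty}L^{p'}(\nu)$ and $\mathcal Ly+\theta y=t$ on $K$, then $\mathcal Cy-t=Q\Phi_\theta$ for some $Q$.

*Proof.* For constant $\theta$, (H3) shows that $\psi-\log\frac{S-\theta}{S-\theta^*}$ is analytic near $K$. Hence $e^{\pm\psi}$ is bounded.

Define $\theta^\circ(k)\in I$ so that $\arg(S-\theta^\circ)$ is the mean of $\arg(S-\theta_\pm)$. The corresponding $e^{\pm\psi^\circ}$ is then bounded too. Since ${\rm Im}\,S\ge c$ on $K$, there is $\gamma<\pi/2$ with
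$$|\arg(S-\theta)-\arg(S-\theta^\circ)|\le\gamma\qquad(\theta\in I). \tag{8}$$
By (H2), $e^{\pm\psi}$ is locally $H^p$ for some $p>1$, uniformly in the function $\theta$.

(a) The function $Q\Phi_\theta$ is analytic off $\Sigma$, including at infinity, and real on $\mathbb R\setminus\Sigma$. On $K$ it equals $y(S-\theta)$, whose imaginary part is $\pi\nu_{\rm h}y$. Subtract its value $-t$ at infinity and the term $\nu_{\rm a}y(k_{\rm a})/(k_{\rm a}-z)$. By Hölder's inequality, the remainder lies in $H^{p_1}$ for $1<p_1<p$. In the embedded case we also use
$$\psi(z)-\psi(k_{\rm a})=(z-k_{\rm a})\,\mathcal C_0\big[\eta/(k-k_{\rm a})\big]$$
and $|e^w-1|\le|w|(1+|e^w|)$. Now apply (H1).

(b) The quotient $(\mathcal Cy-t)/\Phi_\theta=-\Pi Ee^{-\psi}(\mathcal Cy-t)$ is locally $H^1$. It is real on the axis by (6). By (H3) it is entire, and it is $O(|z|^{\deg\Pi})$. ∎

For $\omega\in J$, let $G=\mathcal Cg$ be the multiple of $(z-\omega)\Phi_\theta$ with $G(0)=1$:
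$$G(z)=\frac{\mathcal Cu^*(z)}{\kappa^*}\,\frac{(z-\omega)\,\omega^*}{(z-\omega^*)\,\omega}\,e^{\psi(z)-\psi(0)}. \tag{9}$$
By (7), $g>0$. On the gap, $G$ has the sign of $z-\omega$. We call $g$ the *composition* with invariants $(\theta,\omega)$. It determines them, since $\theta=-\mathcal Lg/g$ and $G(\omega)=0$. Put
$$\bar k=\int g\,d\nu,\qquad \Gamma=\int g\,d\mu,\qquad \Lambda=\frac1{\bar k}\int kg\,d\mu .$$
From $G(0)=1$ we get $k_{\min}\le\bar k\le k_{\max}$ and $\Gamma\ge\Gamma_0:=k_{\min}/\max(a_{\rm h},a_{\rm a})$.

The measure $\mu$ is a linear combination of $\nu$ and $\delta_{k_{\rm a}}$. Hence (7) and the expansion of (9) at infinity show that $\bar k,\Gamma,\Lambda$ are smooth functions of $\omega$ and of
$$M=\Big(\int\eta\,dk,\ \int\frac{\eta\,dk}k,\ \int\frac{\eta\,dk}{k-k_{\rm a}}\Big).$$
By (7), (H1) and (H2), whenever the right-hand side below is small,
$$\|\kappa^*g-u^*\|_{L^2(\mu)}\le C\big(\|\theta-\theta^*\|_\infty+|\omega-\omega^*|\big). \tag{10}$$

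For initial data, let $\kappa_0=\mathcal Cu_0(0)$ and $\theta_0=-\mathcal Lu_0/u_0$, and let $\omega_0$ be the zero of $\mathcal Cu_0$ in the gap. The functions $\theta_0$ and $S(\omega_0)$ are bounded.

**Assumption 3.** There are numbers $0<\kappa_-<\kappa^*<\kappa_+<1$ with $\kappa_0\in[\kappa_-,\kappa_+]$. The interior of $I$ contains $\vartheta([\kappa_-,\kappa_+])$ and the closures of the ranges of $\theta_0$ and $S(\omega_0)$. Finally,
$$\kappa_+<\kappa_1:=k_{\min}/\sup\bar k, \tag{11}$$
where the supremum is over compositions with invariants in $I$ and $J$.

Condition (11) keeps every speed positive. If $\kappa^*$ and $\sup\kappa_0$ are below $k_{\min}/k_{\max}$, the assumption holds for *every* initial composition, by taking $I$ large. It also holds near any equilibrium, by taking $I$ small. The constants $c,C$ below depend only on the model, $u^*$, $I$ and $\kappa_\pm$.

### B. A Lax–Hopf formula

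Suppose that $\varkappa:[0,b]\to[\kappa_-,\kappa_+]$ is regulated, where $b\ge L$, and equals $\kappa_0$ on $[0,L)$. Put $Y(s)=\int_0^s\varkappa$ and $n(s)=(s-Y(s))/S(0)$. The initial line and the inlet form a *data curve*:
$$(\bar N_\sigma,\bar t_\sigma)=\Big(-\int_0^{-\sigma}u_0,\ 0\Big)\ \text{ for }-L\le\sigma\le0,\qquad (\bar N_\sigma,\bar t_\sigma)=(n(\sigma),\sigma)\ \text{ for }0\le\sigma\le b.$$
We identify a pair $(N,t)$ with $W=\mathcal CN-t$, and write $\bar W_\sigma$ for the data curve. Then $\bar W_\sigma(0)=-Y(|\sigma|)$.

The derivative $\partial_\sigma\bar W_\sigma$ is $\mathcal Cu_0(-\sigma)$ on the initial line and $\dot n\,(S-\vartheta(\varkappa))$ at the inlet. On the gap it therefore has the sign of $z-\bar\omega(\sigma)$, for a regulated function $\bar\omega$ with values in a compact subset of the interior of $J$. In particular,
$$\bar W_\sigma(\omega_-)\text{ strictly decreases and }\bar W_\sigma(\omega_+)\text{ strictly increases in }\sigma. \tag{12}$$

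Define $\Theta(k,\cdot)$ by $\Theta(k,\bar N_\sigma(k))=\bar t_\sigma-\mathcal L\bar N_\sigma(k)$. Its slope is $\theta_0(-\sigma,k)$ or $\vartheta(\varkappa(\sigma))$, and so lies in $I$. Extend it to $\mathbb R$ with slope $\theta^\circ(k)$. We suppress the argument $k$.

For a smooth solution of (1), $W_t+(z/\phi-1)W_x=0$. Letting $z\to k$ shows that $t-\mathcal LN$ is constant along the paths of class $k$. This motivates the first of the conditions
$$\mathcal LN+\Theta(N)=t\ \text{ a.e. on }K,\qquad N\in\mathbb L, \tag{13}$$
$$\mathcal G(W):=\max_{-L\le\sigma\le b}\ \min_{z\in J}\ \big(W(z)-\bar W_\sigma(z)\big)=0. \tag{14}$$
The second selects the friction shocks. Let $\mathcal S$ be the set of pairs satisfying (13) and (14), or (13) alone in the embedded case.

**Lemma 4.** Let $f(k,V)$ be bounded, measurable in $k$, uniformly Lipschitz in $V$, and zero for $k$ outside a bounded interval. Then $y=f(\cdot,Q+\mathcal Hy)$ has a unique solution, which depends continuously on $Q$ in $L^1$.

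*Proof.* We begin with a stability estimate. Suppose that $y=a\,\mathcal Hy+e$, where $y,a,e$ are bounded and supported in a fixed bounded interval. Put $\psi=\mathcal C_0\arctan a$. By (H1) and (H2), $e^{-\psi}\mathcal C_0y\in H^{p_1}$ for some $p_1>1$. Its imaginary part is at most $|e|\,|e^{-\psi}|$ in modulus, so its norm is at most $C\|e\|_{p_2}$ for some finite $p_2$. Since $e^\psi$ is locally integrable, the Cauchy–Schwarz inequality gives
$$\int|y|^{1/2}dk\le C\|e\|_{p_2}^{1/2}. \tag{15}$$
Applied to differences of solutions, which are uniformly bounded, (15) gives uniqueness and continuity.

For existence, absorb $Q$ into $f$, and suppose first that $\partial_kf$ is bounded. Let $|D|=(-\partial_k^2)^{1/2}$. Schauder's theorem gives a solution of
$$V=(1+\varepsilon|D|)^{-1}\mathcal Hf(\cdot,V),$$
bounded in $L^2(\mathbb R)$ uniformly in $\varepsilon$. It satisfies $|D|V-\varepsilon V''=[f(\cdot,V)]'$. Multiplying by $V$ gives
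$$\big\||D|^{1/2}V\big\|_2^2\le-\int f(k,V)V'\,dk=\int\!\!\int_0^{V(k)}\partial_kf(k,w)\,dw\,dk\le C.$$
A subsequence therefore converges in $L^2_{\rm loc}$ as $\varepsilon\to0$, and the limit gives a solution $y=f(\cdot,V)$.

For general $f$, mollify in $k$ to obtain $f_j$, with solutions $y_j$. For a.e. $k$, $f_j(k,\cdot)\to f(k,\cdot)$ locally uniformly. Also, $\mathcal Hy_j$ is bounded in $L^2$. Hence $(f_i-f_j)(\cdot,\mathcal Hy_j)\to0$ boundedly in measure. By (15), $y_j$ converges to a solution. ∎

**Lemma 5.** For every $(t,\xi)\in\mathbb R^2$, exactly one point of $\mathcal S$ has time $t$ and $W(0)=-\xi$. The data curve lies in $\mathcal S$. Any two points of $\mathcal S$ satisfy
$$W'-W=\ell G,\qquad N'-N=\ell g,\qquad \ell(z)=\frac{t'-t}{\bar k}\,z-(\xi'-\xi), \tag{16}$$
for a composition $g$ whose $\theta$ is the difference quotient of $\Theta$ between $N$ and $N'$.

*Proof.* By Lemma 2(b), two solutions of (13) differ by $Q\Phi_\theta$, with $\theta$ the difference quotient. Such a difference is determined by its values at $\infty$, $0$ and $\omega^*$. So the coordinates $(t,W(0),W(\omega^*))$ are injective on solutions of (13).

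To see that they are onto, consider for each $k\in K$ the curve
$$n\mapsto\big(nS-\Theta(n)\big)/\Phi_{\theta^\circ}.$$
Its speed is bounded above and below. By (8), its direction is within $\gamma$ of a fixed real direction. It is therefore the graph ${\rm Im}=f(k,{\rm Re})$ of a uniformly Lipschitz function. Since $\Theta(n)-\theta^\circ n$ is bounded, $|f|\le C|E|$.

Take $y$ from Lemma 4 and put $W=(Q+\mathcal C_0y)\Phi_{\theta^\circ}$. On $K$ we have $W=NS-\Theta(N)$, with $N$ in every $L^{p'}$, $p'<\infty$. As in Lemma 2(a), using $|y|\le C|k-k_{\rm a}|$, we get $W=\mathcal CN-t$ for suitable $N(k_{\rm a})$ and $t$. Thus (13) holds. The coordinates of $W$ are an invertible linear function of $Q$ plus a bounded continuous one. They are onto by Brouwer's theorem.

In the separated case, fix $t$ and $W(0)$. Two solutions of (13) then differ by a multiple of $z\Phi_\theta$, which lies between two positive constants on $J$. So $\mathcal G$ is an increasing bi-Lipschitz function of $W(\omega^*)$, and has exactly one zero. By (12), $\mathcal G(\bar W_\sigma)=0$.

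If $\mathcal G(W')=\mathcal G(W)$, then $W'-W$ vanishes somewhere in $J$. In both cases, therefore, $W'-W$ is an affine function times some $G$. The values at $0$ and $\infty$ identify this function as $\ell$. The formula for $N'-N$ follows from $zG=\mathcal C(kg)-\bar k$. ∎

We use $P=(t,\xi)$ as coordinates on $\mathcal S$, and set
$$\Omega=\{0<t\le b,\ Y(t)<\xi\le Y(L)+\kappa_+t\},\qquad T_0=\frac{\kappa_+L}{\kappa_1-\kappa_+},\qquad T=T_0+L.$$
Call $P'$ *later* than $P$ if $t'>t$ and $\kappa_-\le(\xi'-\xi)/(t'-t)\le\kappa_+$.

**Lemma 6.** On $\Omega$ the following hold.

(a) The invariant $\theta=\Theta'(N)$ is defined for a.e. $k$, and $M$ is continuous in $P$.

(b) Each maximizer $\sigma$ in (14) has a unique minimizer $\omega$, and
$$\bar\omega(\sigma+)\le\omega\le\bar\omega(\sigma-). \tag{17}$$
We let $\omega(P)$ be the largest such $\omega$, and $g$ the composition with invariants $(\theta,\omega(P))$.

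(c) We have $\bar N_{\sigma_1}\le N\le n(t)$ and $\sigma_1<\sigma<t$ for $\sigma_1=-L$. The same holds for $\sigma_1=t-T_0$ if $t\ge T_0$ and $\xi\le Y(t)+\kappa_+L$.

(d) Along every Lipschitz curve, $dN=(k\,dt/\bar k-d\xi)\,g$ a.e.

(e) For $P'$ later than $P$, $\omega(P')\ge\omega(P)-o(1)$ as $t'-t\to0$, uniformly on compact subsets of $\Omega$. Moreover $(M,\omega)(P')\to(M,\omega)(P)$ as $P'\to P$ through later points. The last statement also holds at $P=(0,Y(L))$, with the invariants of $u_0(L-)$.

*Proof.* (a) By (16), distinct points of $\mathcal S$ have different counts for a.e. $k$. The data curve has countably many break points, and none lies in $\Omega$. So $\Theta'$ is continuous at $N(k)$ for a.e. $k$. Since $N$ is Lipschitz into $L^p$, $\theta$ is continuous in measure, and $M$ is continuous. For the same reason, the difference quotients in (16) tend to $\theta$ in measure as $P'\to P$.

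(b), (c) At a maximizer, $W-\bar W_\sigma=\ell G\ge0$ on $J$, with minimum zero and $\ell\not\equiv0$. If $\sigma<t$, this is a positive function times a nonzero convex polynomial of degree at most two. It thus has exactly one zero in $J$. If $\sigma\ge t$, then $\ell<0$ on $J$ by (11), and the only zero is $\omega_+$.

Because the minimizer $\omega$ is unique, the one-sided derivatives of $\min_J(W-\bar W_\sigma)$ in $\sigma$ are $-\partial_\sigma^\pm\bar W_\sigma(\omega)$. Maximality gives the left inequality in (17) when $\sigma<b$, and the right one when $\sigma>-L$. The right one excludes $\omega=\omega_+$, so $\sigma<t$.

For either value of $\sigma_1$, we have $\xi-Y(|\sigma_1|)\le\kappa_1(t-\bar t_{\sigma_1})$. So (16) gives $N\ge\bar N_{\sigma_1}$ and $W(\omega_-)\le\bar W_{\sigma_1}(\omega_-)$. If $\sigma\le\sigma_1$, then (12) forces $\omega=\omega_-$, contrary to the left inequality in (17). Finally, (16) applied to $W$ and $\bar W_t$ gives $N\le n(t)$.

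(d) Along the curve, $N$ is differentiable a.e. By (16) and (a), $\dot W=Q\Phi_\theta$. Fix a maximizer $\sigma$ at the point of differentiability. The function $\min_J(W'-\bar W_\sigma)$ is nonpositive on $\mathcal S$ and vanishes at $W'=W$. Hence $\dot W(\omega)=0$. The values at $0$ and $\infty$ then give $\dot W=(z\dot t/\bar k-\dot\xi)G$.

(e) Here $W'-W=\ell G$ with $\ell>0$ on $J$. Let $z_0\in J$ be the zero of $G$. Let $\sigma$ be a maximizer belonging to $\omega(P)$, and let $z_1$ minimize $W'-\bar W_\sigma$. Then
$$0\le(W-\bar W_\sigma)(z_1)\le(W-W')(z_1)\le C(t'-t).$$
Thus $z_1\le z_0$. By compactness and uniqueness of minimizers, $z_1=\omega(P)+o(1)$ uniformly. Exchanging $P$ and $P'$ gives $z_0\le\omega(P')+o(1)$, which proves the inequality. Since $\omega(\cdot)$ is upper semicontinuous, convergence through later points follows.

At the corner, $N'$ tends to $\bar N_{-L}$ from above, so $\theta$ tends to $\theta_0(L-)$ in measure. By (12), the only maximizer for $\bar W_{-L}$ is $-L$. So the maximizers tend to $-L$, and (17) gives $\omega\to\omega_0(L-)$. ∎

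Extending $\varkappa$ beyond $b$ does not change $\mathcal S$ over $\Omega$. Indeed, $N\le n(t)$ there, and $W(\omega_+)\le\bar W_\sigma(\omega_+)$ for all $\sigma\ge t$.

The *variational solution* is the point of $\mathcal S$ with coordinates $(t,Y(x+t))$. By Lemma 6(d),
$$u=-N_x=\varkappa g,\qquad \phi=\varkappa\bar k,\qquad N_t=(k/\bar k-\varkappa)g=vu.$$
It is therefore a weak solution with the prescribed initial and inlet data. Lemma 6(e) says that the friction speed can only jump upward as a shock passes, which is the direction required by Lax's entropy condition.

### C. Continuous-time controller

Evaluate $M$ and $\omega$ at the outlet, and put $\mathcal R(M,\omega)=\Lambda-\kappa^*\Gamma$. By Lemma 6(d), the outlet condition in (2) becomes
$$\varkappa(t+L)=\kappa^*+\frac{\mathcal R(M,\omega)-q(t)}{\Gamma}. \tag{18}$$
The law $q=\mathcal R(M,\omega)$ cancels all reflections. The law $q=\mathcal R(M,\omega^*)$ leaves the friction wave to reflect and cancels the rest. Both depend only on the composition at the outlet.

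## IV. Event-Triggered Boundary Control

### A. Dynamic triggering condition

**Definition 7.** Fix $\alpha,\epsilon_0>0$, $\delta\in(0,1]$ and $T_s\in\{T,\infty\}$. Let $\epsilon(t)=\epsilon_0e^{-\alpha t}$ and $m(t)=\delta\Gamma_0\epsilon(t)/4$. Set
$$\bar q(t)=\mathcal R(M,\omega)\ \text{ for }t<T_s,\qquad \bar q(t)=\mathcal R(M,\omega^*)\ \text{ for }t\ge T_s.$$
On $[t_j,t_{j+1})$ the input is $q(t)=\bar q(t_j)$, and the deviation is $d(t)=\bar q(t_j)-\bar q(t)$. Events occur at $t_0=0$, at $T_s$ if it is finite, and whenever $|d(t)|\ge m(t)$.

Near equilibrium, the friction wave returns with gain $|\varrho|$, while the waves carried by the HV classes are smoothed by their spread of speeds. The next lemma makes this precise, with no bound on the variation of $\varkappa$.

**Lemma 8.** Let $T_0\le t\le t'$, and suppose that $|\varkappa-\kappa^*|\le A\le c$ on $[t-T_0,t'+L)$.

(a) For a.e. $x$, $\|u(x,t)-u^*\|_{L^2(\mu)}\le CA$.

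(b) There is $\sigma\in(t-T_0,t)$ with $|t-\sigma-L/\lambda^*|\le CA$ such that, at $(L,t)$,
$$\frac{|\mathcal R(M,\omega)-\mathcal R(M,\omega^*)|}\Gamma\le(|\varrho|+CA)\max_\pm|\varkappa(\sigma\pm)-\kappa^*|.$$

(c) At the outlet, $|M(t')-M(t)|\le CA\,(t'-t+A)$.

*Proof.* (a) By Lemma 6(c) and (17), the invariants are within $CA$ of $(\theta^*,\omega^*)$. Apply (10).

(b) Let $\sigma$ be a maximizer belonging to $\omega$. By (a) and (3),
$$W-\bar W_\sigma=\big[(t-\sigma)(z/\phi^*-1)-L\big]\,\mathcal Cu^*+O(A)\quad\text{in }C^1(J).$$
The derivative vanishes at the interior minimizer $\omega=\omega^*+O(A)$, and $\omega^*$ is a simple zero of $\mathcal Cu^*$. Hence $(t-\sigma)\lambda^*=L+O(A)$.

At equilibrium, (9) gives $\kappa^*\partial_\omega g=-r/\omega^*$. Since $\mathcal R$ is the total flow of the state $\kappa^*g$,
$$\partial_\omega\mathcal R=-\frac{\lambda^*}{\omega^*}\int r\,d\mu,\qquad \Gamma=\frac{\rho^*}{\kappa^*},\qquad \frac{d\bar\omega}{d\varkappa}=\frac{\theta^{*2}}{S(0)S'(\omega^*)}.$$
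Now use (17) and (4).

(c) *Step 1: an operator bound.* On $K$ we have $E'=E^2S'$. Here $S'$ is the sum of an $L^2$ function, simple poles at $k_\pm$, and $\nu_{\rm a}/(k-k_{\rm a})^2$. Also $E=O(1/|\ln|k-k_\pm||)$ near $k_\pm$, and $E=O(|k-k_{\rm a}|)$. So $E\in W^{1,1}(K)$ and $E(k_\pm)=0$.

Let $S_{\rm h}$ be the HV part of $S$. The identity
$$\frac E{k-k_{\rm a}}=\frac1{\nu_{\rm a}+(k_{\rm a}-k)(S_{\rm h}-\theta^*)}$$
shows that this function is in $W^{1,1}(K)$ too. Put $B={\rm Im}\,E=\pi\nu_{\rm h}|E|^2$. Then $B$ and $B/(k-k_{\rm a})$ lie in $W^{1,1}(K)$ and vanish at $k_\pm$.

The operator $\mathcal Ty=\mathcal H(By)-y\,{\rm Re}\,E$ is bounded on $L^2(K)$. By (H1), ${\rm Re}\,E-\mathcal HB$ is rational with poles off $K$. So, up to a smooth multiplier, $\mathcal T$ equals
$$\mathcal By=\frac1\pi\int_K\frac{y(k')-y(k)}{k'-k}B(k')\,dk'.$$
Integration by parts gives
$$(\mathcal By)'=\mathcal By'+\frac1\pi\int_K\frac{y(k')-y(k)}{k'-k}B'(k')\,dk'.$$
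By the inequalities of Minkowski and Hardy, the last term has $L^2$ norm at most $\|B'\|_1\|y'\|_2$. Hence $\mathcal T$ is bounded on $W^{1,2}(K)$.

*Step 2: regularity in $k$.* Let $y=N(L,t)-n(t)$ and $Z(n)=\Theta(n)-\theta^*n$. On $[n(t-T_0),n(t')]$, the function $Z$ is independent of $k$ and $CA$-Lipschitz. Redefine it outside this interval so that both properties hold everywhere.

Put $e(y)=Z(n(t)+y)-Z(n(t))$. By (6) and (13), $-E\,\mathcal Cy=y+Ee(y)$ on $K$. After its poles at the zeros of $\Pi$ are subtracted, this function lies in $H^2$. So (H1) gives
$$y=y_0+\mathcal Te(y),\qquad y_0\in{\rm span}\Big\{\frac1{k-\phi^*},\frac1{k-\omega^*}\Big\}.$$
By (a), $y_0=-Lu^*+O(A)$ in $L^2$, and hence in $W^{1,2}$.

For small $A$, the map $y\mapsto y_0+\mathcal Te(y)$ is a contraction on $L^2$. It preserves a ball of radius $CA$ around $y_0$ in $W^{1,2}$, which is closed in $L^2$. Therefore
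$$\|N(L,t)-n(t)+Lu^*\|_{W^{1,2}(K)}\le CA, \tag{19}$$
and likewise at $t'$.

*Step 3: averaging.* We have $\eta=\arg(1+EZ'(N))=BZ'(N)+O(A^2|E|^2)$. The function $-L\partial_ku^*$ is smooth and positive. So each component of $M$ has the form
$$\int_Kw\,Z'(N)\,(-L\partial_ku^*)\,dk+O(A^2),$$
with a fixed $w\in W^{1,1}(K)$ that vanishes at $k_\pm$. By (19), replacing $-L\partial_ku^*$ by $\partial_kN$ costs $O(A^2)$. The component thus equals
$$-\int_Kw'\,Z(N)\,dk+O(A^2).$$
Finally, (19) gives $\sup_K|N(L,t')-N(L,t)|\le C(t'-t+A)$, and $Z$ is $CA$-Lipschitz. ∎

### B. Avoidance of Zeno phenomenon

**Theorem 9.** Let Assumption 3 hold, and consider either of the designs

(i) $\alpha>0$ arbitrary, $T_s=\infty$ and $\delta=1$;

(ii) $0<\alpha<\alpha_c$, $T_s=T$ and $\delta=1-|\varrho|e^{\alpha\tau}$, with $\delta=1$ if $\varrho=0$.

There is $\bar\epsilon>0$, depending on $u_0$ only through $I$ and $\kappa_\pm$, such that the following holds for $\epsilon_0\le\bar\epsilon$. The closed loop has a unique variational solution for all $t\ge0$, every bounded interval contains finitely many events, and
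$$\|u(x,t)-u^*\|_{L^2(\mu)}\le C\epsilon_0e^{-\alpha(t-T)}\qquad\text{for }t\ge T\text{ and a.e. }x. \tag{20}$$

Only the design parameter $\epsilon_0$ is small here. The initial data need not be.

*Proof.* Choose $\bar\epsilon$ so that $\kappa^*\pm\bar\epsilon\in(\kappa_-,\kappa_+)$. We construct the solution forward in time, maintaining
$$|\varkappa(t+L)-\kappa^*|<\epsilon(t). \tag{21}$$
Suppose this has been done for $t<s$, and take $b=s+L$. The outlet point $P=(s,Y(s+L))$ and its invariants are then determined. After a possible event at $s$, we have $|d(s)|<m(s)$. Let $\hat\kappa$ be the right-hand side of (18) at $P$.

*The bound at time $s$.* If $s<T_s$, then $|\hat\kappa-\kappa^*|<\epsilon(s)/4$. The same holds for all $s$ in the embedded case. Otherwise, Lemma 8(b) with $A=\epsilon(s-T)\le\epsilon_0$ gives
$$|\hat\kappa-\kappa^*|\le\Big[(|\varrho|+C\epsilon_0)\,e^{\alpha(\tau+C\epsilon_0)}+\frac\delta4\Big]\epsilon(s)<\epsilon(s),$$
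provided that $\bar\epsilon$ is small.

*Continuation.* By (16), $D(t,\xi)=\int N\,d\mu$ is Lipschitz and decreases in $\xi$ with slope at most $-\Gamma_0$. For the held input $q$, the outlet condition
$$D(t,\xi(t))=D(P)+q\,(t-s)$$
therefore defines a unique Lipschitz curve.

By Lemma 6(d) and (e), the derivative of $D$ along the ray from $P$ with slope $\kappa_\pm$ is $q+(\hat\kappa-\kappa_\pm)\Gamma+o(1)$. Since $\kappa_-<\hat\kappa<\kappa_+$, the curve stays between the two rays for a short time. Its points are thus later than $P$, and its slope is given by (18). By Lemma 6(e), the strict inequalities $|d|<m$ and (21) persist for a short time. Setting $Y(t+L)=\xi(t)$ extends the solution, and this is the only possible extension.

*No accumulation.* Suppose the solution exists on $[0,s)$, with $0<s<\infty$. Along the outlet curve, $M$ has a limit at $s$ by Lemma 6(a). So does $\omega$, because it is bounded and satisfies the one-sided inequality of Lemma 6(e). Hence $\bar q$ has a left limit at $s$.

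At every event before $s$, other than $0$ and $T_s$, the sampled value of $\bar q$ changes by at least $m(s)>0$. So events cannot accumulate at $s$. The same limits show that $\varkappa$ is regulated up to $s+L$. The construction therefore continues past $s$, and the solution is global.

Estimate (20) follows from (21) and Lemma 8(a). ∎

**Theorem 10.** For design (ii), after decreasing $\bar\epsilon$ if necessary,
$$t_{j+1}-t_j\ge c\,\delta e^{-\alpha T}\qquad\text{whenever }t_j\ge T. \tag{22}$$
There is also $c_\alpha>0$ such that no event occurs in $(0,T)$ if $\|u_0-u^*\|_X\le c_\alpha\epsilon_0$. Consequently, at every equilibrium (3), each $\alpha\in(0,\alpha_c)$ is attainable.

*Proof.* Let $h_j=t_{j+1}-t_j$. If $h_j>1/\alpha$, then $h_j\ge Te^{-\alpha T}$. Otherwise, apply Lemma 8(c) with $A=\epsilon(t_j-T)\le\epsilon_0$. After time $T$, $\bar q$ depends only on $M$, so
$$\frac{\delta\Gamma_0}{4e}\,\epsilon(t_j)\le m(t_{j+1})\le|\bar q(t_{j+1})-\bar q(t_j)|\le Ce^{\alpha T}\epsilon(t_j)\,(h_j+\epsilon_0).$$
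This gives (22) when $\epsilon_0$ is small compared with $\delta e^{-\alpha T}$.

Now let $\beta=\|u_0-u^*\|_X$ be small, so that Assumption 3 holds with fixed $I$ and $\kappa_\pm$. The initial invariants and $\kappa_0$ are within $C\beta$ of equilibrium. By Lemma 6(c) and (17), the invariants at time $t$ are controlled by those of the data curve on $[-L,t]$. By (18), these in turn control $\varkappa$ up to time $t+L$. After $\lceil T/L\rceil$ such steps, (10) gives
$$|d(t)|+\|u(x,t)-u^*\|_{L^2(\mu)}\le C\beta\qquad(t<T).$$
No event occurs in $(0,T)$ if $C\beta<m(T)$, which defines $c_\alpha$. For $\beta>0$, take $\epsilon_0=\beta/c_\alpha$. Then (20) gives (5), and (22) gives a dwell time independent of $u_0$. ∎

### C. Optimality of the decay rate

**Theorem 11.** No rate $\alpha\ge0$ with $\alpha>\alpha_c$ is attainable. In particular, if $|\varrho|>1$, then even (5) with $\alpha=0$ is impossible under a dwell time.

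*Proof.* Here $\varrho\ne0$, so the AV class is separated. The operator $\mathcal A$ is self-adjoint for the inner product
$$\langle y,y'\rangle=\int\frac{yy'}{ku^*}\,d\nu.$$
It has no eigenvalue $z/\phi^*-1$ with $z\in\Sigma$. Indeed, an eigenvector with $\int y\,d\nu\ne0$ would be a multiple of $ku^*/(k-z)$, which is not in $L^2(\nu)$. An eigenvector with $\int y\,d\nu=0$ would be supported at one point, and hence zero.

So the only eigenvalues are $-1$ and $\lambda^*$. As a rank-one perturbation of multiplication by $v^*>0$, $\mathcal A$ is invertible on both $L^2(\mu)$ and $L^1(\mu)$. The spectral theorem gives
$$\Delta(s):=\int e^{-sL\mathcal A^{-1}}1\,d\mu=w_-e^{sL}+w_*e^{-sL/\lambda^*}+\int_{v^*(K)}e^{-sL/\lambda}\,dw(\lambda),$$
where $w$ is a finite signed measure without atoms, and
$$w_-=\frac{S(0)\rho^*}{\kappa^*},\qquad w_*=\frac{\theta^*\int r\,d\mu}{\langle r,r\rangle}.$$
By (3), $\langle r,r\rangle=(z\,\mathcal Cu^*)'(\omega^*)=\omega^*S'(\omega^*)/(\theta^*\lambda^*)$. Thus $w_*/w_-=\varrho$.

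The first two terms of $\Delta$ cancel when $e^{s\tau}=-\varrho$. These points form an arithmetic progression on the line ${\rm Re}\,s=-\alpha_c$. Along it, the third term gives the Fourier coefficients of an atomless measure on the circle. By Wiener's lemma, their mean square is zero. So there are $s_n$ on this line with ${\rm Im}\,s_n\to\infty$ and $\Delta(s_n)\to0$.

Suppose that $\alpha$ is attainable. Fix $s=s_n$, and take
$$u_0=\big(1+\beta\cos(x\,{\rm Im}\,s)\big)u^*.$$
Then $\|u_0-u^*\|_X\le C\beta$ uniformly in $n$. By (5), the flux deviation $j=vu-q^*$ satisfies
$$j=\mathcal A(u-u^*)+O(\beta^2e^{-2\alpha t})\quad\text{in }L^1(\mu).$$
Since $\alpha>\alpha_c$, Laplace transforms in time converge at $s$. Equation (1) becomes
$$\partial_x\hat j+s\mathcal A^{-1}\hat j=u_0-u^*+O_s(\beta^2).$$
By (2), $\hat j(0)$ is a constant $j_0$ in $k$. Since $N$ is continuous up to the boundary, the bound on $j$ passes to the traces. Hence $|j_0|\le C\beta$ uniformly in $n$, and $|U(t)|\le C\beta e^{-\alpha t}$. Solving the differential equation and using $\mathcal Au^*=-u^*$ gives
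$$\hat U(s)=\Delta(s)j_0+\beta\rho^*\int_0^Le^{s(L-x)}\cos(x\,{\rm Im}\,s)\,dx+O_s(\beta^2). \tag{23}$$

Integrating over each holding interval, and using the dwell time $h$, gives
$$|\hat U(s)|\le\frac{C\beta}{|s|}\sum_{i\ge0}e^{-(\alpha-\alpha_c)ih}.$$
Divide (23) by $\beta$. Let $\beta\to0$, and then $n\to\infty$. It follows that the integral in (23) tends to zero. But its modulus tends to $\frac12\int_0^Le^{-\alpha_cx}dx>0$, a contradiction. ∎

Design (i) reaches every rate without Zeno behavior. The ceiling $\alpha_c$ is thus caused by the dwell time itself.

## V. Numerical Example

The values below are computed from the formulas, not from simulations.

*Range of initial data.* Take $K=[0.88,0.92]$ and $k_{\rm a}=0.85$, close to the jam occupancies used in [1]. For any target with $\kappa^*\le0.92$, Theorem 9 covers all initial data with jam fraction $\kappa_0\le0.92$, whatever their composition.

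*Effect of spacing.* Let $K$ shrink to a point $k_{\rm h}\ne k_{\rm a}$. The quantities in (4) converge to those of a two-class model, for which $w_-+w_*=\Delta(0)=1$. Hence $\varrho\to\kappa^*/(S(0)\rho^*)-1$.

Consider strongly conservative AVs, with $k_{\rm h}=0.9$, $k_{\rm a}=0.45$, $\phi^*=0.4$, $\chi=0.1$ and $l=s_{\rm h}=5$ m. With $s_{\rm a}$ in metres, the limit is
$$\varrho=\frac{81\,s_{\rm a}}{19\,(50+s_{\rm a})}.$$

| $s_{\rm a}$ (m) | 5 | 10 | 16 | 20 |
|---|---|---|---|---|
| $\varrho$ | 0.39 | 0.71 | 1.03 | 1.22 |

The gain crosses one at about $15.3$ m. For a sufficiently narrow human range, no rate is attainable at $16$ m or $20$ m. If the same AVs are retuned so that $k_{\rm a}\in K$, every positive rate becomes attainable, at any spacing and any penetration $\chi\in(0,1)$.

## VI. Conclusions

For the nonlinear model (1)–(2), the decay rates available to a ramp meter with a dwell time are determined by the round-trip gain of the friction wave between AVs and HVs. That wave is absent when the AV class lies in the human range. Every positive rate below the resulting limit is achieved by outlet ETC, including for the large data of Assumption 3.

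The endpoint $\alpha=\alpha_c$ is not decided here. For large data, the number of events before time $T$ is finite, but we give no uniform bound on it. Uniqueness is proved among variational solutions, not among all entropy solutions. The Lax–Hopf formula relies on the speed law in (1), so other fundamental diagrams and ARZ relaxation will need a different construction.
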